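\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\yh}{\hat y}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Retrieval from zero overlap in the fully connected\\ Blume-Emery-Griffiths neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-temperature parallel dynamics of the fully connected Blume-Emery-Griffiths network is started from a state that carries information on which neurons are active in a stored pattern, but none on their signs. For $N$ neurons and $N^\gamma\le p\le N/(\log N)^{C_0}$ patterns, with $\gamma>0$ and $C_0$ a large constant, a transition is proved at a pattern activity $a_c\approx0.469$. For $a>a_c$ the pattern is recovered exactly, up to a global sign, with probability tending to one. This takes $(1+o(1))\log p/(2\log\Lambda)$ steps, where $\Lambda$ is explicit. For $a<a_c$ the activity overlap decays, and the retrieval overlap stays small during any prescribed power of $\log N$ steps, if $C_0$ is large enough. The proof keeps all feedback correlations and controls the distribution of the local field on scales that can be far below $p/N$.
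\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) neural network stores patterns with entries $0,\pm1$ by means of a bilinear and a biquadratic Hebb rule \cite{DK,BV1}. Its state is compared with a pattern through two order parameters. The retrieval overlap $m$ measures the agreement of the signs, and the activity overlap $l$ measures the agreement of the sets of active neurons. States with $m=0$ and $l>0$ are called quadrupolar. They show the silhouette of a black and white picture on a grey background, but nothing of the picture itself \cite{BV2,BDEKT}.

Boll\'e, Busquets Blanco and Shim \cite{BBS} studied the parallel dynamics of the fully connected network at zero temperature. Their recursive scheme starts from $m_0>0$, and their simulations found no stable quadrupolar state. This raises the question of where such a state goes. The network might forget the silhouette, or it might fill in the picture. A theory that sends $N\to\infty$ at a fixed time cannot show the second outcome, because it preserves $m=0$ by symmetry.

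The closest earlier observation concerns the extremely diluted model, which has no feedback. There the quadrupolar state is unstable at zero temperature, and the activity overlap can drive a very small positive $m$ towards retrieval \cite{BDEKT}. For the fully connected model, replica theory gives a stable quadrupolar phase only at high temperature \cite{BV2}; see \cite{AABC} for recent work on the equilibrium. The rigorous retrieval results known to us, for this model \cite{LV,HL} and for the Hopfield model \cite{KP}, concern states with a macroscopic overlap.

In this work we show that both outcomes occur, for loads $N^\gamma\le p\le N/(\log N)^{C_0}$. Above a critical activity $a_c$, and in particular for uniform patterns, the network amplifies its accidental overlap of order $N^{-1/2}$ until every sign is correct, up to a global flip. We determine the escape time up to a bounded number of steps. Below $a_c$ the crosstalk erases the silhouette, and there is no retrieval within a prescribed power of $\log N$ steps.

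The main difficulty is one of scale. After one step the overlap is of order $p^{-1/2}$, whereas estimates that hold uniformly over all states resolve the local field distribution only down to $p/N$. They therefore miss the signal when $p\gg N^{2/3}$. The same exponent appears in Zhang's analysis of randomly initialized alternating minimization \cite{Z}. Other results on escape from an uninformative start rely on Gaussian matrices \cite{LFW,CSX} or on a regular updating rule \cite{H}. Here the patterns are discrete and the gain function jumps. We use instead two exact resamplings of the patterns which leave the history of the network unchanged.

Section~\ref{s:model} introduces the model and states the theorem. Section~\ref{s:rec} derives a recursion for two signal-to-noise ratios. Section~\ref{s:fix} studies its fixed points and settles the case $a<a_c$. Section~\ref{s:field} determines the local field distribution near the threshold, and Section~\ref{s:ret} uses it to prove retrieval. Section~\ref{s:con} concludes. Auxiliary estimates are proved in Appendices A and B.

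\section{The model}\label{s:model}

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p=\alpha N$ patterns. The entries $\xi_i^\nu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. Put
\[
\eta_i^\nu=\frac{(\xi_i^\nu)^2-a}{a(1-a)},\qquad
J_{ij}=\frac1{a^2N}\sum_\nu\xi_i^\nu\xi_j^\nu,\qquad
K_{ij}=\frac1N\sum_\nu\eta_i^\nu\eta_j^\nu .
\]
The local fields are $h_i=\sum_{j\ne i}J_{ij}\sigma_j$ and $\theta_i=\sum_{j\ne i}K_{ij}\sigma_j^2$. The dynamics is
\begin{equation}\label{rule}
\sigma_i(t+1)=\sign(h_i(t))\,\one\{|h_i(t)|+\theta_i(t)>0\},
\end{equation}
with $\sign0=1$. We write $\xi=\xi^1$, $\eta=\eta^1$, $\A=\{i:\xi_i\ne0\}$ and
\[
m(t)=\frac1{aN}\sum_i\xi_i\sigma_i(t),\qquad l(t)=\frac1N\sum_i\eta_i\sigma_i(t)^2 .
\]

The initial state is a \emph{silhouette cue}. This means that the pairs $(|\xi_i|,\sigma_i(0))$ are i.i.d.\ with a fixed law, that they are independent of the signs of $\xi$ and of the other patterns, and that
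\[
l_0=\Pr(\sigma_i(0)\ne0\mid\xi_i\ne0)-\Pr(\sigma_i(0)\ne0\mid\xi_i=0)>0 .
\]
The simplest example is $\sigma_i(0)=|\xi_i|$, but $l_0$ may be arbitrarily small.

Let $\varphi$ be the standard Gaussian density, $I(u)=\int_0^u\varphi$ and $b=a/(1-a)$. Define
\[
W(u,v)=a\varphi(v)+(1-a)\varphi(u),\qquad
\Psi(u,v)=\frac{(bI(u),\,I(v))}{W(u,v)},\qquad
F(u)=\frac{bI(u)}{W(u,0)} .
\]
Let $u_*$ be the largest fixed point of $F$, and set
\[
a_c=\inf\{a:\ F(u)>u\text{ for some }u>0\},\qquad
\Lambda=\frac1{a+(1-a)\exp(-u_*^2/2)} .
\]
Numerically $a_c\approx0.469$, and $\Lambda\approx1.499$ for $a=2/3$. These values are not used in the proofs.

\begin{theorem}
Fix $a\in(0,1)$, $\gamma>0$, $K_0\ge2$ and the law of a silhouette cue. There is a constant $C_0$ such that the following holds as $N\to\infty$ with $N^\gamma\le p\le N/(\log N)^{C_0}$.
\begin{enumerate}
\item[(i)] Let $a>a_c$. The first time at which $|m(t)|\ge1/2$ differs from $\log p/(2\log\Lambda)$ by an amount that is bounded in probability. With probability tending to one,
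\[
\sigma(t)=\sign(m(0))\,\xi\qquad\text{for all }t\ge(1+o(1))\frac{\log p}{2\log\Lambda}.
\]
\item[(ii)] Let $a<a_c$. The maximum of $|m(t)|$ over $t\le(\log N)^{K_0}$ tends to zero in probability. So does the maximum of $|l(t)|$ over $t_N\le t\le(\log N)^{K_0}$, for any $t_N\to\infty$.
\end{enumerate}
\end{theorem}

Throughout we use
\[
L=\log N,\quad T=\lfloor L^{K_0}\rfloor,\quad \omega=\alpha+1/p,\quad \kappa=\omega^{1/100},\quad \delta=p^{-1/2}+\omega^{2/3}.
\]
The letters $c,C,K$ denote positive constants, independent of $N$, $p$ and $C_0$, which may change from line to line. We write $\Ot(q)$ for a number or vector of size at most $L^Kq$, and $\eN$ for any quantity that is $\Ot(\omega^c)$. For large $C_0$, each of the finitely many bounds $\eN$ below is smaller than any prescribed power of $1/L$. Estimates involving the patterns hold with probability tending to one, uniformly in the sites and times concerned. Finally, $s^\pm=\max(\pm s,0)$.

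\section{Recursive dynamical scheme}\label{s:rec}

We collect the non-condensed patterns in the vectors
\[
x_i=a^{-1/2}(\xi_i^\nu)_{\nu\ge2},\qquad z_i=\sqrt{a(1-a)}\,(\eta_i^\nu)_{\nu\ge2},\qquad X_i=(x_i,z_i).
\]
Each $X_i$ has mean zero and identity covariance. The residual overlaps are
\[
y(t)=\frac1{aN}\sum_jx_j\sigma_j(t),\qquad k(t)=\frac1{a(1-a)N}\sum_jz_j\sigma_j(t)^2 ,
\]
and the local fields become
\begin{equation}\label{fields}
h_i=\frac{\xi_im}a+x_i\cdot y-J_{ii}\sigma_i,\qquad
\theta_i=\eta_il+z_i\cdot k-K_{ii}\sigma_i^2 .
\end{equation}
The terms $J_{ii}$ and $K_{ii}$ are $O(\alpha)$ and do not depend on the signs of the patterns. We put
\[
r=\|y\|,\qquad \yh=\frac yr,\qquad u=\frac l{(1-a)r},\qquad v=\frac m{ar},\qquad H_i=\frac{h_i}r .
\]

At time zero all overlaps are sums of independent variables. We have $l(0)\to l_0$, while $r(0)/\sqrt\alpha$ tends to a positive constant and $\sqrt p\,v(0)$ converges in law to a non-degenerate Gaussian. In particular $p^{-1/2}/L\le|v(0)|\le Lp^{-1/2}$. Hoeffding's inequality, with the term $j=i$ split off where necessary, gives
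\begin{equation}\label{init}
\begin{gathered}
\|\yh(0)\|_\infty=\Ot(p^{-1/2}),\qquad \|x_i\|^2=p+\Ot(\sqrt p),\\
\|k(0)\|+|x_i\cdot y(0)|+|z_i\cdot k(0)|=\Ot(\sqrt\alpha).
\end{gathered}
\end{equation}
Let $c_0=\alpha/(ar(0))=O(\sqrt\alpha)$ and $c_t=0$ for $t\ge1$. At $t=0$, and whenever $r(t)\ge c$,
\begin{equation}\label{HG}
H_i(t)=G_i(t)+\xi_iv(t)+\Ot(\alpha+N^{-1/2}),\qquad G_i(t)=x_i\cdot\yh(t)-c_t\sigma_i(0).
\end{equation}

The \emph{row} of site $i$ is $(\xi_i,\sigma_i(0),X_i)$. Let $P$ be the law of a row and $P_N$ the empirical measure of the rows. Under $P$ all overlaps are treated as frozen parameters. A set of rows is \emph{simple of length $n$} if it is given by a Boolean formula of length $n$ in half-spaces for $X$ and conditions on $(\xi,\sigma(0))$. The next three lemmas are proved in Appendix A.

\begin{lemma}\label{l:unif}
Simultaneously for all simple sets $S$ of length $\Ot(1)$,
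\begin{equation}\label{U1}
P_NS=PS+\Ot(\sqrt{\alpha PS}+\alpha).
\end{equation}
The same holds for simple sets of pairs of rows, the sites being paired as $(2j-1,2j)$. For all simple sets of bounded length,
\begin{equation}\label{U2}
\|(P_N-P)(X\one_S)\|\le\min\{C\sqrt\alpha,\ \Ot(\sqrt{\alpha PS}+\alpha)\}.
\end{equation}
For all sets $D$ of sites, sets $B$ of patterns and unit vectors $f$ supported on $B$,
\begin{equation}\label{U3}
\sum_{i\in D}(X_i\cdot f)^2\le C|D|\log\frac{3N}{|D|}+C|B|\log\frac{3p}{|B|}.
\end{equation}
\end{lemma}

By \eqref{U3}, changing $n$ neurons changes $y$ and $k$ by $\Ot(n/N+\alpha)$.

\begin{lemma}\label{l:half}
Let $f=(f_\nu)$, $f_\nu\in\mathbb R^2$, be a unit vector and $\beta=(\sum_\nu|f_\nu|^4)^{1/2}$. Uniformly in $s$,
\[
P(X\cdot f>s)=\tfrac12-I(s)+O(\beta),\qquad \|P(X\one\{X\cdot f>s\})-\varphi(s)f\|=O(\beta).
\]
\end{lemma}

\begin{lemma}\label{l:loc}
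Let $f$ be a unit vector with at least $c\kappa p$ coordinates satisfying $\kappa/2\le\sqrt p\,|f_\nu|\le3\kappa$. Let $d=(d_1,\dots,d_n)$ be $\Ot(1)$ vectors of norm $\Ot(1)$. Suppose that $f$ and all $d_j$ have maximum norm at most $\omega^{1/3}$. Let $\J\subset[-\omega^{1/5},\omega^{1/5}]$ be an interval and let $\psi:\mathbb R^n\to[0,1]$ be $\lambda$-Lipschitz, $\lambda\ge1$. Then, for a standard Gaussian vector $Z$,
\[
P\big(\one\{x\cdot f\in\J\}\,\psi(x\cdot d)\big)=\varphi(0)|\J|\,\E[\psi(Z\cdot d)\mid Z\cdot f=0]+\lambda\eN(|\J|+p^{-1/2}).
\]
\end{lemma}

We can now carry out one time step. Define a function $\hat\sigma_t$ of a row as follows. If $\xi\ne0$, it equals $\sign(G(t)+\xi v(t))$. If $\xi=0$, it vanishes for $t=0$, and for $t\ge1$ it equals
\[
\one\Big\{x\cdot y+z\cdot k>\frac l{1-a}\Big\}-\one\Big\{-x\cdot y+z\cdot k>\frac l{1-a}\Big\}.
\]
Put $\Xi_t=a^{-1}(P_N-P)(x\hat\sigma_t)$. By \eqref{U2}, $\|\Xi_t\|\le C\sqrt\alpha$.

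\begin{lemma}\label{l:step}
Suppose that $t=0$, in which case we read $u=\infty$, or that at time $t$
\[
c\le r\le C,\qquad \|\yh-\yh(0)\|+\|k\|\le\omega^{1/3},\qquad l\ge L^2(\|k\|+\alpha).
\]
Then $\eta_i\theta_i(t)>0$ at all but $\Ot(p)$ sites, and at all sites if $t=0$. With the right-hand sides evaluated at time $t$,
\begin{align*}
m(t+1)&=2I(v)+\Ot(\sqrt\omega),& y(t+1)&=\frac2aW(u,v)\,\yh+\Xi_t+\Ot(\delta),\\
l(t+1)&=2I(u)+\Ot(\sqrt\omega),& k(t+1)&=\frac{2\varphi(u)}{ar}\,k+\Ot(\sqrt\omega).
\end{align*}
\end{lemma}

\begin{proof}
For $t=0$, \eqref{init} gives the first claim and shows that $\sigma(1)$ vanishes outside $\A$. For $t\ge1$, Hoeffding's inequality gives $P(|z\cdot k|>l/2)\le N^{-10}$. By \eqref{U1} this set contains $\Ot(p)$ sites, and $\eta_i\theta_i>0$ elsewhere.

At the other sites $\sigma_i(t+1)$ agrees with $\hat\sigma_t$, unless one of the linear forms in $\hat\sigma_t$ is within $\Ot(\alpha+N^{-1/2})$ of its threshold. Lemma~\ref{l:half} applies to these forms with $\beta=\Ot(\delta)$. Hence there are $\Ot(N\delta)$ disagreements, and they change the overlaps by $\Ot(\delta)$. Lemma~\ref{l:half} also gives
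\[
P(x\hat\sigma_t)=2W\yh+\Ot(\delta),\qquad P(z\hat\sigma_t^2)=2(1-a)\varphi(u)\,k/r+\Ot(\delta).
\]
The shift $c_0$ contributes only $O(\alpha+\sqrt\alpha|v(0)|)$ here, because $\varphi'(0)=0$. In the same way $P(\xi\hat\sigma_t)=2aI(v)$ and $P(\eta\hat\sigma_t^2)=2I(u)$, up to $\Ot(\sqrt\omega)$. Now use \eqref{U1} and \eqref{U2}.
\end{proof}

As long as $W(u,v)\ge c$, the lemma gives the recursion
\begin{equation}\label{rec}
(u,v)(t+1)=\Psi(u(t),v(t))+\Ot(\sqrt\omega),\qquad \yh(t+1)=\yh(t)+\Ot(\sqrt\omega).
\end{equation}
Note that the crosstalk $r(t+1)\approx2W/a$ is of order one, however small the load.

\section{Fixed-point equations}\label{s:fix}

Let $u_0=\infty$ and $u_{t+1}=F(u_t)$. Since $F$ is increasing and bounded, $u_t$ decreases to $u_*$.

\begin{lemma}\label{l:map}
We have $a_c\le1/2$. If $a<a_c$, then $u_*=0$ and $F'(0)<1$. If $a>a_c$, then $u_*>0$ and $F'(u_*)<1$. In that case there is $u_-\in(0,u_*)$ such that, for each $v_0>0$, the iterates of $\Psi$ tend to $(\infty,\infty)$ uniformly on $\{u\ge u_-,\ v\ge v_0\}$.
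\end{lemma}

\begin{proof}
The function $F(u)=b(1+b)I(u)/(b\varphi(0)+\varphi(u))$ increases with $b$, and $F'(0)=b$. This gives $a_c\le1/2$, the claims for $a<a_c$, and $u_*>0$ for $a>a_c$.

Let $a>a_c$. The difference $F(u)-u$ has the sign of $g(u)=b(1+b)I(u)-u(b\varphi(0)+\varphi(u))$, and
\[
g'(u)=\varphi(u)(u^2+b^2+b-1)-b\varphi(0)
\]
is unimodal on $[0,\infty)$. The function $g$ vanishes at $0$ and $u_*$ and is positive somewhere between them. Thus $g'$ takes a positive and later a negative value before $u_*$. It follows that $g'(u_*)<0$, that is, $F'(u_*)<1$.

Choose $u_-\in(0,u_*)$ with $F(u_-)>u_-$. On the positive quadrant, both components of $\Psi$ increase in both variables. For small $v_->0$ we have $\Psi(u_-,v_-)\ge(u_-,v_-)$, because $W(u_-,0)<\varphi(0)$. The orbit of $(u_-,v_-)$ is therefore increasing.

A finite limit $(u,v)$ would satisfy $I(v)/v=bI(u)/u=W(u,v)$. Since $\varphi(v)<I(v)/v$, this forces $\varphi(u)>W=bI(u)/u$. But $I(u)/(u\varphi(u))$ is increasing, and $bI(u_-)/u_->W(u_-,0)>\varphi(u_-)$, a contradiction. The orbit is thus unbounded, so $W\to0$ and both components diverge. Monotonicity gives the uniform statement.
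\end{proof}

\subsection*{The quadrupolar plateau, $a>a_c$}

Fix a small constant $v_0>0$. Let $t_1$ be the first time with $|v(t)|>v_0$, or $T$ if that is smaller. We claim that for $1\le t\le t_1$ and some $\lambda<1$,
\begin{equation}\label{plateau}
\begin{gathered}
r(t)\asymp1,\qquad l(t)\asymp1,\qquad \|\yh(t)-\yh(0)\|+\|k(t)\|=\Ot(\sqrt\omega),\\
|u(t)-u_t|\le C\sum_{s<t}\lambda^{t-s}v(s)^2+\Ot(\sqrt\omega).
\end{gathered}
\end{equation}
This follows by induction from Lemma~\ref{l:step}. We have $u(t+1)=F(u(t))+O(v(t)^2)+\Ot(\sqrt\omega)$, and after a bounded number of steps $u(t)$ lies where $F$ is a contraction. From then on the multiplier of $k$ is close to $\varphi(u_*)/W(u_*,0)<1$. The bound on $\yh$ follows by summing \eqref{rec}.

The linearization of $\Psi$ at $(u_*,0)$ multiplies $v$ by $\Lambda>1$. This does not yet prove growth, because $v(0)$ is smaller than the error in \eqref{rec}. We return to this point in Section~\ref{s:field}.

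\subsection*{Loss of the silhouette, $a<a_c$}

We prove part (ii) of the theorem. As long as $l(t)\ge\omega^{2/5}$, Lemma~\ref{l:step} applies inductively. Indeed $u(t)=u_t+\Ot(\sqrt\omega)$, and $u_t$ decays geometrically. The multipliers of $v$ and $k$ are at most $1+O(u^2+v^2)$, evaluated at the current or the previous time, so their products are bounded. Hence $v$, $k$ and $\yh-\yh(0)$ remain $\Ot(\sqrt\omega)$. After $O(L)$ steps we reach $|l|\le\omega^{2/5}$ and $r=r_*+\Ot(\sqrt\omega)$, where $r_*=2\varphi(0)/a$.

From then on the sign of $\theta_i$ is no longer tied to $\eta_i$. We need the following inequality, proved in Appendix B.

\begin{lemma}\label{l:semi}
Let $a\le1/2$ and let $S$ be a linear combination of independent centred Bernoulli$(a)$ variables. Then $\E(S^\pm)^2\le(1-a)\,\E S^2$.
\end{lemma}

Put $\vartheta=\eta l+z\cdot k$ and $\rho=(P\vartheta^2)^{1/2}$. Suppose that $\rho$, $|v|$, $|r-r_*|$ and $\|\yh-\yh(0)\|$ are at most $\omega^{1/3}$ at time $t$. As in Lemma~\ref{l:step}, at all but $\Ot(N\delta)$ sites the next state is
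\[
\sign(x\cdot\yh+\xi v)(1-\one_D),\qquad D=\{|x\cdot y+\xi m/a|+\vartheta\le0\}.
\]
Condition on which entries of the row are non-zero. Outside probability $N^{-10}$, we have $\vartheta=\Ot(\rho)$, and $x\cdot y$ is a weighted sum of random signs with variance $r^2+\Ot(\delta)$. By the Berry--Esseen theorem, the conditional probability of $D$ is
\[
2\varphi(0)\vartheta^-/r+\Ot(\delta)=a\vartheta^-+\Ot(\delta).
\]
Lemmas~\ref{l:unif} and~\ref{l:half} now give
\[
y(t+1)=r_*\yh(t)+\Ot(\rho+\sqrt\omega),\qquad v(t+1)=v(t)+\Ot(\rho+\sqrt\omega).
\]
Let $\bar z=(\sqrt{a(1-a)}\,\eta,z)$. The coefficient vector of the new $\vartheta$ with respect to $\bar z$ is
\[
\frac{P_N(\bar z\,\sigma(t+1)^2)}{a(1-a)}=-\frac{P(\bar z\vartheta^-)}{1-a}+\Ot(\sqrt\omega).
\]
For a unit vector $f$, the Cauchy--Schwarz inequality and Lemma~\ref{l:semi} give
\[
P((\bar z\cdot f)\vartheta^-)\le P((\bar z\cdot f)^+\vartheta^-)\le(1-a)\rho .
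\]
Therefore $\rho(t+1)\le\rho(t)+\Ot(\sqrt\omega)$. By induction all four quantities are $\Ot(\omega^{2/5})$ up to time $T$. This proves part (ii).

\section{Local field distribution}\label{s:field}

From now on $a>a_c$. By the Berry--Esseen theorem and the independence of the patterns, at least $c\kappa p$ coordinates of $\sqrt p\,\yh(0)$ have modulus in $[\kappa,2\kappa]$. By \eqref{plateau}, only $\Ot(p\omega/\kappa^2)$ coordinates move by $\kappa/2$ up to time $t_1$. Hence there is a set $\mathcal B$ of at least $c\kappa p$ patterns with
\begin{equation}\label{small}
\kappa/2\le\sqrt p\,|\yh^\nu(t)|\le3\kappa\qquad(\nu\in\mathcal B,\ t\le t_1).
\end{equation}
In particular Lemma~\ref{l:loc} applies with $f=\yh(t)$.

\subsection{Resampling the signs}

Fix $t\le T$ and a non-empty set $B$ of patterns, which may contain pattern~1. The \emph{record} consists of the supports of all patterns, the patterns outside $B$, the states $\sigma(0),\dots,\sigma(t+1)$, and the sums $\sum_j\xi_j^\nu\sigma_j(s)$ for $\nu\in B$ and $s\le t$. It determines all overlaps up to time $t$.

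Let $\zeta_i$ be the list of signs of the non-zero entries $\xi_i^\nu$, $\nu\in B$. Call a list $\zeta$ \emph{admissible} for $i$ if, with the overlaps frozen and $\zeta$ in place of $\zeta_i$, equations \eqref{rule} and \eqref{fields} still produce $\sigma_i(1),\dots,\sigma_i(t+1)$. Let $\E_i$ be the uniform average over the admissible lists.

\begin{lemma}\label{l:res}
Let $F_i(\zeta)\in[-1,1]$ be functions determined by the record. Then
\[
\sum_i\big(F_i(\zeta_i)-\E_iF_i\big)=\Ot\Big(\Big(|B|\sum_i\E_i|F_i|\Big)^{1/2}+|B|\Big).
\]
This holds simultaneously for all $B$ and $t$, and for $N^{O(1)}$ prescribed rules for choosing the $F_i$.
\end{lemma}

\begin{proof}
Condition on the supports, on $\sigma(0)$ and on the patterns outside $B$. Prescribe values for the $|B|(t+1)$ sums in the record, and run the dynamics with these values in place of the true sums. This modified dynamics follows a given path if and only if each $\zeta_i$ is admissible. Given the path, the $\zeta_i$ are therefore independent and uniform on their admissible sets. (This is the rectangle property familiar from communication complexity.)

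Bernstein's inequality gives the bound with failure probability $\exp(-C|B|TL)$, for any fixed $C$. Take a union bound over $t$, $B$, the rules, and the at most $(2N+1)^{|B|(T+1)}$ prescriptions. For the true prescription, the modified dynamics is the true one.
\end{proof}

In the rest of this section we put
\[
\mu=\alpha^{9/10},\qquad \mu'=\alpha^{4/5},\qquad w_0=p^{-1/2}/L,
\]
and assume $w_0\le\mu$. Then $\omega\le2\alpha$ and $\delta=\Ot(\alpha^{2/3})$. We only consider times before $t_\mu$, the first time with $|v|\ge\mu/2$, or $t_1$ if that is smaller.

\subsection{Motion of the crosstalk}

Let $\Gamma$ be the first half of the patterns $2,\dots,p$. To \emph{cross} the pair of sites $(2j-1,2j)$ means to exchange their entries in the patterns of $\Gamma$. This preserves the law of the system. A pair has four rows, two before and two after crossing. It is \emph{matched} if both sites lie in $\A$ and have the same initial state.

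\begin{lemma}\label{l:vel}
There is a unit vector $f$ with $f\cdot\yh(0)=\eN$ such that, for $s<t<t_\mu$,
\[
\yh(t)-\yh(s)=\sqrt\alpha\,(t-s)\,d_{st}+\Ot(\alpha^{2/3}),
\]
where $d_{st}\perp\yh(0)$, $\|d_{st}\|\le C$, $\|d_{st}\|_\infty\le\omega^{1/3}$ and $d_{st}\cdot f\ge c$.
\end{lemma}

\begin{proof}
Let $\bar\sigma_s=\sign(x\cdot\yh(0))\,\one\{\xi\ne0\text{ or }|x\cdot\yh(0)|>u_s\}$ and $\bar\Xi_s=a^{-1}(P_N-P)(x\bar\sigma_s)$. By \eqref{plateau}, Hoeffding's inequality and Lemma~\ref{l:half}, $P(\hat\sigma_s\ne\bar\sigma_s)=\Ot(\sqrt\alpha)$. Hence \eqref{U2} gives $\Xi_s=\bar\Xi_s+\Ot(\alpha^{3/4})$ and $\|\bar\Xi_s\|\le C\sqrt\alpha$. Normalizing $y(s+1)$ in Lemma~\ref{l:step}, we find
\[
\yh(s+1)-\yh(s)=\frac a{2W(u(s),v(s))}\,\Pi\bar\Xi_s+\Ot(\alpha^{2/3}),
\]
where $\Pi$ projects orthogonally to $\yh(0)$. Define $\sqrt\alpha\,d_{st}$ as the average of the main terms over the times $s,\dots,t-1$.

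To bound coordinate $\nu$ of $\bar\Xi_s$, delete coordinate $\nu$ from $y(0)$ in the definition of $\bar\sigma_s$. This changes $\bar\sigma_s$ on a set of measure $\Ot(p^{-1/2}+\alpha)$, under both $P$ and $P_N$. The new function is independent of pattern $\nu$, so it contributes $\Ot(N^{-1/2})$. Thus $\|\bar\Xi_s\|_\infty=\Ot(\mu)$ and $\|d_{st}\|_\infty=\Ot(\alpha^{2/5})$.

It remains to find $f$. Crossing matched pairs leaves $y(0)$ unchanged. Conditionally on the orbit under these crossings,
\[
\bar\Xi_s=b_s+f_0,\qquad f_0=\frac1{aN}\sum_je_j\Delta_j,
\]
where the $e_j$ are independent random signs and $b_s,\Delta_j$ are fixed. The vector $\Delta_j$ is half a signed sum of the four vectors $x$ of pair $j$, and does not depend on $s$. Applying \eqref{U3} before and after crossing all pairs gives $\sum_j(\Delta_j\cdot g)^2\le CN\|g\|^2$ for every $g$.

If exactly one of the four rows has $x\cdot\yh(0)<0$, then $\Delta_j=\pm x$ for that row. Both halves of $\yh(0)$ have squared norm close to $1/2$, so this happens for at least $cN$ matched pairs, by Lemma~\ref{l:half} and \eqref{U1}. Hence $\|f_0\|^2$ has conditional mean of order $\alpha$ and conditional variance $O(\alpha^2/p)$. It follows that $\|f_0\|\asymp\sqrt\alpha$ and $\|b_s\|\le C\sqrt\alpha$. By Hoeffding's inequality, $f_0\cdot b_s=\Ot(\alpha/\sqrt p)$ and $f_0\cdot\yh(0)=\Ot(N^{-1/2})$. The vector $f=f_0/\|f_0\|$ has the required properties.
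\end{proof}

\subsection{Repeated visits to the threshold}

Define the \emph{margin} of site $i$ by
\[
M_i(t)=\big|\,|h_i(t)|-\theta_i(t)^-\big|\big/r(t).
\]
Changing $H_i(t)$ by less than $M_i(t)$ does not change $\sigma_i(t+1)$. If $\theta_i(t)>0$, then $M_i(t)=|H_i(t)|$.

We show that the neurons which flip at a given step inject fresh noise of size about $\alpha^{3/4}$ into the field of any other neuron. The argument combines switchings with a Littlewood--Offord bound, as is done for random regular digraphs in \cite{Cook}. The bound is that of Erd\H os \cite{E}: a sum of $n$ independent random signs with coefficients of modulus at least $\beta$ lies in a given interval of length $w$ with probability at most $C(1+w/\beta)/\sqrt n$.

\begin{lemma}\label{l:fresh}
Let $1\le t<t_\mu$ and $w\ge w_0$. Let $\mathcal I$ be either $\{i\in\A:\theta_i(t)\le0\}$, or $\{i\in\A:M_i(s)\le w'\}$ with $s<t$ and $w'<\sqrt\alpha$. Then
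\[
\#\{i\in\mathcal I:M_i(t)\le w\}=\Ot(|\mathcal I|\,w\,\alpha^{-3/4}),
\]
simultaneously for all $s,t$ and for $\Ot(1)$ prescribed values of $w,w'$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$. With the overlaps frozen, \eqref{rule} and \eqref{fields} assign states and fields to any row, whether or not it occurs in the network. Call a matched pair not containing $i$ \emph{pivotal} if
\begin{itemize}
\item its four rows have $\theta>0$ up to time $t$, and $H\ge\sqrt\alpha$ up to time $t-2$;
\item three of them have $H(t-1)\ge\sqrt\alpha$, while the fourth has $H(t-1)\le-\sqrt\alpha$ and $|x\cdot x_i|\ge\sqrt p\,L^{-K}$.
\end{itemize}

\emph{Crossing pivotal pairs.} The two neurons of a pivotal pair agree up to time $t-1$, and both are active at time $t$. By induction on time, crossing any set of pivotal pairs therefore preserves all states and overlaps up to time $t-1$, as well as $l(t)$ and $k(t)$. It also preserves $\theta_i(t)$ and the set of pivotal pairs. It preserves $\mathcal I$, because no row of a pivotal pair satisfies the condition defining $\mathcal I$.

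Crossing one pair changes $h_i(t)$ by $\pm2x\cdot x_i/(aN)+O(1/N)$, where $x$ belongs to the fourth row. These changes add up. On an orbit with at least $N\sqrt\alpha L^{-K}$ pivotal pairs, the bound of Erd\H os shows that $h_i(t)$ is within $Cw$ of $\pm\theta_i(t)^-$ with probability
\[
\Ot\Big(\frac{wN}{\sqrt p}\,(N\sqrt\alpha)^{-1/2}\Big)=\Ot(w\alpha^{-3/4}).
\]
Multiply by the invariant weight $\one\{i\in\mathcal I\}/|\mathcal I|$, average over the orbits, sum over $i$ and use Markov's inequality. This proves the lemma, provided that there are that many pivotal pairs for every $i$ and $t<t_\mu$.

\emph{Counting pivotal pairs.} Choose $C_1$ such that $|H(s)-x\cdot\yh(s)|\le(C_1-1)\sqrt\alpha$ for every possible row and every $s<t$. Put $R=C\sqrt{\log L}$ with $C$ large, and let $\yh_\Gamma$ be the restriction of $\yh(0)$ to $\Gamma$. We require of the first row of the pair that
\begin{equation}\label{first}
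\begin{gathered}
-x\cdot\yh(t-1)/\sqrt\alpha\in[C_1,C_1+1],\qquad x\cdot d_{s,t-1}\le-2C_1-2\quad(s<t-1),\\
|x\cdot\yh_\Gamma|\le4R,\qquad |x\cdot x_i|\ge\sqrt p\,L^{-K}.
\end{gathered}
\end{equation}

To estimate the probability of \eqref{first}, condition a Gaussian vector $Z$ on $Z\cdot\yh(t-1)=0$, and take $f$ from Lemma~\ref{l:vel}. The event $-Z\cdot f\in[R,R+1]$ has probability at least $L^{-K'}$ for some constant $K'$. Given such a value of $Z\cdot f$, each $Z\cdot d_{s,t-1}$ has mean at most $-cR$ and bounded variance. By a union bound, with conditional probability at least $1/2$ all of them are below $-2C_1-3$ and $|Z\cdot\yh_\Gamma|\le3R$. By \eqref{init} and \eqref{plateau}, $x_i$ is almost orthogonal to $\yh(t-1)$. Hence $|Z\cdot x_i|\le2\sqrt p\,L^{-K'-1}$ has probability $O(L^{-K'-1})$. Lemma~\ref{l:loc}, with an $\Ot(1)$-Lipschitz cutoff, now shows that \eqref{first} has $P$-probability at least $\sqrt\alpha L^{-K}$.

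Of the second row we require that each of its two halves contributes at least $5R$ to $x\cdot\yh(0)$. This has probability at least $L^{-K}$ by the Berry--Esseen theorem. Independently, the pair is matched with probability at least $c$.

Outside probability $N^{-10}$, Lemma~\ref{l:vel}, \eqref{plateau} and Hoeffding's inequality then give three further properties. The first row has $x\cdot\yh(s)\ge C_1\sqrt\alpha$ for $s<t-1$. The other three rows have $x\cdot\yh(s)\ge1$ for $s<t$. All four have $|z\cdot k(s)|\le l(s)/2$ for $s\le t$. Such a pair is pivotal. These conditions define a simple set of pairs of length $\Ot(1)$ and probability at least $\sqrt\alpha L^{-K}$, so \eqref{U1} gives the required count.
\end{proof}

\subsection{The distribution in small windows}

Fix $s\le t<t_\mu$. For $e=(e_1,e_2,e_3)\in\{\pm1\}^3$ let
\[
n_e(w)=\#\{i:\ \xi_i=e_1,\ \sigma_i(s+1)=e_2,\ \sigma_i(t+1)=e_3,\ \theta_i(s)>0,\ |H_i(s)|\le w\}.
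\]
Call $i\in\A$ \emph{bad at width $w$} if $M_i(s)\le w$ and, in addition, either $\theta_i(s)\le0$ or $M_i(s')\le\mu'$ at some other time $s'\le t$.

\begin{lemma}\label{l:win}
Uniformly in $w_0\le w\le\mu$, at most $\eN Nw$ sites are bad at width $w$, and
\[
n_e(w)=Nw\Big(\frac a2\varphi(0)\,\pi_e+\eN\Big).
\]
If $s=t$, then $\pi_e=\one\{e_2=e_3\}$. If $s<t$, then $\pi_e$ does not depend on $e_1$, $e_2$ or $w$.
\end{lemma}

\begin{proof}
\emph{The width $\mu$.} The $\Ot(p)$ sites of $\A$ with $\theta_i\le0$ at time $s$ or $t$ are negligible. By \eqref{HG}, the conditions at time $s$ put $G(s)$ in an interval of length $\mu(1+\eN)$ within $2\mu$ of zero. For $s=t$ the formula follows from Lemma~\ref{l:loc} and \eqref{U1}.

For $s<t$, the condition on $\sigma_i(t+1)$ lies between $e_3G(t)>\mu$ and $e_3G(t)>-\mu$. By \eqref{U1} we may compute both counts under $P$. On the interval for $G(s)$, outside probability $N^{-10}$, Lemma~\ref{l:vel} gives
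\[
G(t)=c_s\sigma(0)+\sqrt\alpha\,(t-s)\,x\cdot d_{st}+\Ot(\alpha^{2/3}).
\]
Given $Z\cdot\yh(s)=0$, the variable $Z\cdot d_{st}$ has variance of order one. Apply Lemma~\ref{l:loc} with cutoffs whose Lipschitz constant is a small power of $1/\omega$. We obtain the formula with
\[
\pi_e=\Pr\big(e_3(c_s\sigma(0)+\sqrt\alpha\,(t-s)Z\cdot d_{st})>0\ \big|\ Z\cdot\yh(s)=0,\ \xi\ne0\big).
\]
Here we used that $\sigma(0)$ is independent of the sign of $\xi$.

\emph{Bad sites.} Let $w=2^{-j}\mu\ge w_0$ and $n(w)=\#\{i\in\A:M_i(s)\le w\}$. At any time $s'$, at most $\Ot(N\mu')$ sites of $\A$ have $M_i(s')\le\mu'$, by Lemmas~\ref{l:unif}, \ref{l:loc} and~\ref{l:step}. We apply Lemma~\ref{l:fresh}, always at the later of the times involved. The numbers of sites that are bad because of $\theta_i(s)\le0$, because of an earlier time, and because of a later time are respectively
\[
\Ot(pw\alpha^{-3/4}),\qquad \Ot(N\mu'w\alpha^{-3/4}),\qquad \Ot(n(w)\mu'\alpha^{-3/4}).
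\]
The first bound gives $n(w)\le\sum_en_e(w)+\eN Nw$. If $\sum_en_e(w)\le Nw$, there are therefore at most $\eN Nw$ bad sites.

\emph{Halving the width.} Assume $\sum_en_e(w)\le Nw$, which holds for $w=\mu$. We show that
\begin{equation}\label{halve}
n_e(w')=\frac{w'}w\,n_e(w)+\eN Nw\qquad(w/2\le w'\le w).
\end{equation}
Iterating this $O(L)$ times preserves the assumption and proves the lemma.

Choose $B\subset\mathcal B$ with $|B|=\lceil pw^2/\kappa^4\rceil$ and put $\tau=w/\kappa$. Then $\kappa^{-4}L^{-2}\le|B|\le\eN Nw$. Write
\[
H_i(s')=Y_i(s')+U_i(s'),\qquad U_i(s')=\sum_{\nu\in B}x_i^\nu\yh^\nu(s').
\]
The record of $B$ determines $Y_i$ and $\theta_i$. By \eqref{small}, the coefficient vector of $U_i(s')$ has norm of order $\tau$. Call $i\in\A$ \emph{regular} if
\begin{itemize}
\item $\theta_i(s)>0$, $|Y_i(s)|\le2L\tau$, and at least $a|B|/2$ of its entries in $B$ are non-zero;
\item at each other time $s'\le t$, every value of $H_i(s')$ within $L^2\tau$ of $Y_i(s')$ produces the recorded state $\sigma_i(s'+1)$.
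\end{itemize}
Regularity is determined by the record.

By \eqref{U3}, only $\Ot(|B|)$ sites have $|U_i(s')|>L\tau$ at some time. The same inequality, applied to $|B|^{-1/2}\sum_{\nu\in B}z_i^\nu$, shows that only $\Ot(|B|)$ sites have too few non-zero entries. Every other site counted by $n_e(w)$ is regular or bad, because $2L^2\tau\le\mu'$. It therefore suffices to prove \eqref{halve} for the regular sites.

Take a regular site with $(\xi_i,\sigma_i(s+1),\sigma_i(t+1))=e$. Let $\J_w=\{H:\sign H=e_2,\ |H|\le w\}$. Let $q(w)$ be the probability that $H_i(s)\in\J_w$ when $\zeta$ is uniform and the record is frozen. Tilt the signs by $\exp(\lambda U_i(s))$, with $\lambda=O(L/\tau)$ chosen so that $H_i(s)$ has mean zero. This is possible, and the variance stays of order $\tau^2$, because $|B|\gg L^2$. The tilting factor varies by a factor $1+O(L\kappa)$ on $\J_w$. The tilted probability of $\J_w$ is of order $\kappa$, while the Berry--Esseen error is $O(|B|^{-1/2})=O(L\kappa^2)$. Hence
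\[
q(w')=\frac{w'}w\,q(w)(1+\eN),\qquad q(w)\ge\exp(-CL^2).
\]
A list $\zeta$ with $H_i(s)\in\J_w$ is admissible unless $|U_i(s')|>L^2\tau$ at some time. That event has probability at most $\exp(-cL^4)$. Consequently
\[
F_i=\one\{H_i(s)\in\J_{w'}\}-\frac{w'}w\one\{H_i(s)\in\J_w\}
\]
satisfies $|\E_iF_i|\le\eN\,\E_i\one\{H_i(s)\in\J_w\}$.

Apply Lemma~\ref{l:res} on these sites, first to the indicators of $\J_w$. This shows that their means sum to $O(Nw)$. Applying it next to the $F_i$ gives $\sum_iF_i(\zeta_i)=\eN Nw$. This proves \eqref{halve} for $w'$ on a grid of mesh $1/N$, and monotonicity gives all other $w'$.
\end{proof}

\section{Retrieval of the pattern}\label{s:ret}

We can now compute the response to a microscopic overlap.

\begin{lemma}\label{l:growth}
Let $t<t_1$ and $p^{-1/2}/L\le|v(0)|\le\dots\le|v(t)|\le\omega^{1/4}$. Then
\[
m(t+1)=2\varphi(0)\,v(t)\,(1+\eN).
\]
\end{lemma}

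\begin{proof}
Call $i\in\A$ \emph{exposed} at time $s$ if reversing $\xi_i$, with the overlaps and $\sigma_i(s)$ frozen, changes $\sigma_i(s+1)$. Take $B=\{1\}$. If $i$ is not exposed up to time $t$, both signs are admissible and $\E_i\xi_i=0$. Let $\mathcal R$ be a set determined by the record and containing all exposed sites. Lemma~\ref{l:res} gives
\begin{equation}\label{exposed}
aNm(t+1)=\sum_{i\in\mathcal R}\xi_i\sigma_i(t+1)+\Ot(\sqrt N).
\end{equation}
The error is $\eN N|v(t)|$, since $N^{-1/2}=\sqrt\alpha\,p^{-1/2}$. Let $\mu=\alpha^{9/10}$ as before.

\emph{The case $|v(t)|\ge\mu/2$.} Here $\alpha\le\eN|v(t)|$. Consider the simple set
\[
S=\{\xi\ne0,\ |G(s)|\le2|v(t)|\text{ for some }s\le t\}.
\]
By \eqref{HG}, we may take for $\mathcal R$ the sites in $S$ together with the $\Ot(p)$ sites of $\A$ that have $\theta_i\le0$ at some time. Lemmas~\ref{l:unif} and~\ref{l:loc} show that $PS=\Ot(|v(t)|)$, and that $\sigma_i(t+1)=\sign(G_i(t)+\xi_iv(t))$ at all but $\eN N|v(t)|$ sites of $\A$. By \eqref{U1},
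\[
am(t+1)=P\big(\one_S\,\xi\sign(G(t)+\xi v(t))\big)+\eN|v(t)|.
\]
Averaging over the sign of $\xi$ leaves $\sign v(t)$ on the set $\{\xi\ne0,\ -|v(t)|\le G(t)<|v(t)|\}\subset S$, and zero elsewhere. Lemma~\ref{l:loc} gives the claim.

\emph{The case $|v(t)|<\mu/2$.} Now $w_0\le\mu$ and $t<t_\mu$, so Lemma~\ref{l:win} applies. Let $\mathcal R$ be the set of exposed sites. A site exposed at time $s$ has $M_i(s)\le2|v(s)|$. If it is also exposed at another time, or if $\theta_i(s)\le0$, it is bad at that width. There are $\eN N|v(t)|$ such sites in total.

A site with $\theta_i(s)>0$ is exposed at time $s$ exactly when $\xi_i\sigma_i(s+1)=\sign v(s)$ and $|H_i(s)|\le2|v(s)|$, apart from the endpoint. The endpoint is negligible by the uniformity in Lemma~\ref{l:win}. Writing $n_e^{st}$ for the counts of that lemma, we obtain
\[
aNm(t+1)=\sum_{s\le t}\ \sum_{e:\ e_1e_2=\sign v(s)}e_1e_3\,n_e^{st}(2|v(s)|)+\eN N|v(t)|.
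\]
For $s<t$ the main terms with $e_1=1$ and $e_1=-1$ cancel. The terms with $s=t$ give $2a\varphi(0)Nv(t)(1+\eN)$.
\end{proof}

We now prove part (i) of the theorem.

\emph{Escape from the plateau.} Use Lemma~\ref{l:growth} while $|v|\le\omega^{1/4}$, and \eqref{rec} afterwards. By induction, for $t<t_1$,
\begin{equation}\label{mult}
v(t+1)=\frac{\varphi(0)}{W(u(t),0)}\,v(t)\,\big(1+O(v(t)^2)+\eN\big).
\end{equation}
Indeed, for small $v_0$ the multiplier exceeds $1+c$ by \eqref{plateau}, which preserves the monotonicity assumed in Lemma~\ref{l:growth}. Thus $v$ keeps the sign of $m(0)$, $t_1=O(L)<T$, and $v_0<|v(t_1)|\le Cv_0$. Geometric growth and \eqref{plateau} imply
\[
\sum_{1\le t<t_1}\big(v(t)^2+|u(t)-u_*|\big)=O(1).
\]
Taking the product of \eqref{mult} over $t$ gives
\[
t_1=\frac{\log p}{2\log\Lambda}-\frac{\log|\sqrt p\,v(0)|}{\log\Lambda}+O(1).
\]
The second term is bounded in probability. Up to time $t_1$ we have $|m|\le Cv_0<1/2$.

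\emph{Approach to the pattern.} For small $v_0$ we have $u(t_1)\ge u_-$. Lemma~\ref{l:step} remains applicable for any bounded number of further steps. By Lemma~\ref{l:map}, for each $\epsilon>0$ a bounded number of steps gives $|m|\ge1-\epsilon$ and $l\ge1-\epsilon$. This proves the first claim of part (i). The state is then within Hamming distance $C\epsilon N$ of $\xi'=\sign(m(0))\,\xi$.

\emph{Removal of the last errors.} This step follows the idea of Koml\'os and Paturi \cite{KP}. In the state $\xi'$ all crosstalk terms in \eqref{fields} are $\Ot(\sqrt\alpha)$, as in \eqref{init}. Consider a state with a fraction $q\le C\epsilon$ of errors. By \eqref{U3}, its residual overlaps differ from those of $\xi'$ by vectors with
\[
\|\Delta y\|^2+\|\Delta k\|^2\le Cq\big(\alpha+q\log(3/q)\big).
\]
For small $\epsilon$, site $i$ can be wrong after the next step only if $|x_i\cdot\Delta y|+|z_i\cdot\Delta k|\ge1/2$. By \eqref{U3} again, the new fraction of errors is at most
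\[
Cq\big(\alpha+q\log(3/q)\big)\le q\max(\sqrt\alpha,\sqrt q).
\]
It vanishes after $O(\log L+L/\log(1/\alpha))=o(\log p)$ steps and then stays zero. This completes the proof of the theorem.

\section{Conclusions}\label{s:con}

For loads $N^\gamma\le p\le N/(\log N)^{C_0}$ and activity $a>a_c$, the fully connected BEG network needs no initial retrieval overlap. A noisy silhouette of a pattern suffices to recover all of it, up to a global sign.

The crosstalk first grows to order one. If the silhouette survives this, the neurons inside it respond more strongly to their field than those outside. The cued pattern lives entirely on the responsive neurons, and so gains a factor $\Lambda$ per step over the others. The feedback from earlier steps does not alter this rate, by Lemma~\ref{l:win}.

The theorem does not cover $a=a_c$, nor times beyond a power of $\log N$ when $a<a_c$. It also leaves open a fixed load $\alpha>0$, where only retrieval with errors can be expected and where the dynamics might freeze before the overlap has grown.

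\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{l:unif}]
We use the following standard bound. It results from the local maximal inequality for Vapnik--Chervonenkis (VC) classes and Talagrand's inequality, applied on dyadic ranges of $PS$ \cite{GK,T}. For a class of VC dimension at most $d$, where $d\ge\log N$, with probability tending to one all its members satisfy
\begin{equation}\label{VC}
|P_NS-PS|\le C\sqrt{\frac dN\,PS\,\log\frac3{PS}}+C\,\frac dN\log N .
\end{equation}
Simple sets of length $n$ have VC dimension $O(pn\log2n)$. This gives \eqref{U1}, also for pairs.

For fixed $D$ and $f$, the sum in \eqref{U3} consists of squares of independent sub-Gaussian variables. It exceeds $C(|D|+\lambda)$ with probability at most $\exp(-\lambda)$. A union bound over $D$, $B$ and a $1/2$-net of unit vectors gives \eqref{U3}.

For \eqref{U2}, take a unit vector $f$ and write
\[
(X\cdot f)^\pm\one_S=\int_0^\infty\one_{S\cap\{\pm X\cdot f>s\}}\,ds .
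\]
The sets in the integral have probability at most $\min(PS,\exp(-cs^2))$. Integrating \eqref{VC} over $s\le L$ gives both bounds. Only $\Ot(p)$ sites have $|X_i\cdot f|>L$, so by \eqref{U3} the range $s>L$ contributes $\Ot(\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:half}]
The first formula is the Berry--Esseen theorem, since $\sum|f_\nu|^3\le\beta$. The second is a variant of known estimates for the first Fourier coefficients of threshold functions \cite{MORS}.

We may assume that $\beta$ is small. Split the patterns into two groups, each carrying at least a third of $\|f\|^2$, and write $X\cdot f=S_1+S_2$ accordingly. Conditionally on the first group, the Berry--Esseen theorem replaces $\one\{S_1+S_2>s\}$ by $g(S_1)$ with error $O(\beta)$. Here $g$ is a Gaussian distribution function with bounded derivatives. Since $X$ has identity covariance, the coordinates in the first group change by $O(\beta)$ in Euclidean norm. For $\nu$ in that group, Taylor's formula gives
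\[
P(X^\nu g(S_1))=f_\nu\,Pg'(S_1)+O(|f_\nu|^2).
\]
The Berry--Esseen theorem gives $Pg'(S_1)=\varphi(s)+O(\beta)$. Summing the squared errors, and treating the second group in the same way, proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loc}]
The distinguished coordinates of $f$ contain $c/\kappa$ disjoint blocks of size $\lfloor\kappa^2p\rfloor$. On one of them, say $B$, all $d_j$ have norm $\Ot(\sqrt\kappa)$. Dropping $B$ from the forms $x\cdot d_j$ changes $\psi$ by $\lambda\Ot(\sqrt\kappa)$, outside probability $N^{-10}$.

The restriction of $f$ to $B$ has norm $\tau\asymp\kappa^2$. Let $Y$ be the part of $x\cdot f$ outside $B$, and let $\varphi_\tau$ be the centred Gaussian density of variance $\tau^2$. Given the coordinates outside $B$, the probability of $x\cdot f\in\J$ is
\[
|\J|\,\varphi_\tau(Y)+O(|\J|\,\omega^{1/5}\tau^{-2})+O(|B|^{-1/2}).
\]
By Hoeffding's inequality, the last term can be replaced by $N^{-10}$ unless $|Y|\le2L\tau$. That event has probability $\Ot(\tau)$. The average of the last term is therefore $\Ot(\kappa p^{-1/2})$.

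Now smooth $\psi$ on the scale $\kappa^2$. Lindeberg's replacement of $x$ by $Z$ changes the expectation of $\varphi_\tau(Y)\psi$ by $\Ot(\kappa^{-8}\omega^{1/3})=\eN$. For $Z$, this expectation is $\varphi(0)$ times the conditional expectation of $\psi$ given $Z\cdot f=0$. The smoothing and the restoration of $B$ in the forms $Z\cdot d_j$ cost $\lambda\eN$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{l:semi}]
Write $S=\sum_\nu c_\nu(B_\nu-a)$ with $\sum c_\nu^2=1$. Put $V=a(1-a)$ and $Q(a)=\E[S|S|]$. Since $\E(S^\pm)^2=(V\pm Q)/2$, we must show that $|Q|\le V(1-2a)$.

Take $\nu$ with $c_\nu>0$ and condition on the sum $S'$ of the other terms. Let $s$ be the point of $[0,1]$ nearest to $a-S'/c_\nu$. In $Q=\sum_\nu\E[c_\nu(B_\nu-a)|S|]$, the index $\nu$ contributes $c_\nu^2V(1-2s)$. Differentiation with respect to the parameter of $B_\nu-a$ shows that it contributes
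\[
c_\nu^2\big(2s^2-4(1-a)s+1-2a\big)
\]
to $Q'$. Its contribution to $Q'-2(1-2a)Q/V$ is therefore
\[
c_\nu^2\big(2(s-a)^2-(1-2V)\big).
\]
For $a\le1/2$ this has modulus at most $c_\nu^2(1-2V)$. If $c_\nu<0$, the same bound follows by considering $-S$. Averaging and summing over $\nu$, we obtain
\[
\left|\frac d{da}\frac Q{V^2}\right|\le\frac{1-2V}{V^2}=-\frac d{da}\frac{1-2a}V .
\]
By symmetry $Q(1/2)=0$. Integration from $a$ to $1/2$ proves the claim.
\end{proof}

\end{document}
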